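# Necessary and Sufficient Quantizer Conditions for Memoryless Edge Agreement of Second-order Multi-agent Systems on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines which static quantizers allow second-order agents to reach edge agreement from quantized relative positions and velocities. The agents have identical Lipschitz dynamics and apply a common memoryless rule. The directed graph is fixed and has a spanning tree, and bounds on its size and on the Lipschitz constant are known. For an odd nondecreasing quantizer, we prove that global asymptotic agreement can be guaranteed on all such graphs if and only if the thresholds accumulate at both zero and infinity, however sparse they are. Global exponential agreement can be guaranteed if and only if the quantizer is of logarithmic type, however coarse it is. In that case any convergence rate, or any settling time, can be prescribed. The exponential result extends to agents of any order and to time-varying positive multiplicative errors within any known bounds. The protocols use large gains and unbounded inputs, and solutions are understood in the Filippov or Krasovskii sense.

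**Keywords:** Edge agreement, directed graph, multi-agent system, quantized measurements.

## 1 Introduction

The edge agreement framework [1] describes a multi-agent system through the differences between neighbouring states. It is natural when these differences are all that the agents can measure, and it raises a basic question: how accurate must the measurements be?

Quantized consensus of first-order agents is well developed, including on directed graphs [2,3]. Second-order and passive agents on undirected graphs are treated in [4,5,6]. Directed graphs are harder, and Liu, Cao and De Persis [4] observed that quantization can produce oscillations on them. Zeng, Wang and Zheng [7] used the directed edge Laplacian to prove exponential agreement of second-order Lipschitz agents under logarithmic quantization. Their theorem requires the relative error to lie below a graph-dependent bound, about 3% in their five-agent example, and their rate estimate deteriorates as the error grows. Other approaches use more than static measurements: zooming quantizers [8], dynamic encoders and decoders [9], or additional signalling between agents [10]. For a single plant, the coarsest admissible quantizer is the subject of [11,12]. We know of no corresponding characterization for second-order agents on directed graphs.

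This paper gives one for fixed graphs, known bounds on the size and the Lipschitz constant, and a common memoryless rule. The contributions are twofold. First, we remove the accuracy requirement by changing the protocol. Every logarithmic quantizer permits exponential agreement at any prescribed rate, for agents of any order (Theorem 1). Second, for second-order agents and odd nondecreasing quantizers, we obtain exact conditions for asymptotic and for exponential agreement (Theorems 2 and 3). Asymptotic agreement remains possible when the relative error is unbounded, so that no sector bound is available. It is impossible on five agents when the quantizer has a smallest threshold.

The protocols rest on one idea. Edge states sum to zero around each cycle, so one cannot impose a nonlinear equation $\dot y=-g(y)$ on every edge. One can impose the inequality $\dot y\le -g(y)$ on every edge, provided $g$ is biased downward. On a strongly connected graph, upper bounds on all edge states are also lower bounds. On other graphs, a much weaker force in the opposite direction supplies the missing bounds. The proofs also use three familiar tools: maxima as Lyapunov functions [13], nested one-sided inequalities as in high-order barrier functions [14], and longest-path potentials.

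Section 2 collects preliminaries. Section 3 formulates the problem and proves the results. Section 4 discusses examples, and Section 5 concludes.

## 2 Basic Notions and Preliminary Results

We write $|\cdot|$ for the maximum norm, $a^+=\max(a,0)$, and $\operatorname{osc}a=\max_{i,j}|a_i-a_j|$.

In a digraph $\mathcal G$ with edge set $\mathcal E$ and no self-loops, $e=(j,i)$ means that agent $i$ measures agent $j$, and we write $j\in\mathcal N_i$. The edge state of a quantity $a$ is $a_e=a_j-a_i$. For $N\ge2$, let $\mathbb G_N$ be the class of quasi-strongly connected digraphs (those with a directed spanning tree) on at most $N$ nodes.

The roots of spanning trees form a strongly connected component $\mathcal R$ that no edge enters. Fix $r\in\mathcal R$, and let $h(i)\le N-1$ be the distance from $r$ to $i$. Each $i\ne r$ has a *parent* $j\in\mathcal N_i$ with $h(j)=h(i)-1$.

If $\mathcal G$ is strongly connected, set $\bar{\mathcal E}=\mathcal E$. Otherwise, obtain $\bar{\mathcal E}$ by adding a *return edge* $(i,r)$ for every $i\neq r$. Return edges are used only in the analysis.

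**Lemma 1.** *For real numbers $a_i$, we have $\operatorname{osc}a\le N\max_{e\in\bar{\mathcal E}}a_e^+$.*

*Proof.* The edge set $\bar{\mathcal E}$ is strongly connected. Sum the edge states along a path from a node where $a_i$ is largest to one where it is smallest. ∎

We use two standard facts about absolutely continuous functions. The derivative of a finite maximum equals that of every maximizing function almost everywhere. The derivative of a function vanishes almost everywhere on the preimage of a countable set. Differential inequalities below are meant almost everywhere.

A *quantizer* is an odd nondecreasing map $q:\mathbb R\to\mathbb R$, applied componentwise. Its level sets are its *cells*. A *threshold* is a positive number on no neighbourhood of which $q$ is constant. Thus $q$ is constant on every interval in $(0,\infty)$ that contains no threshold. We call $q$

- *exhaustive* if its thresholds have infimum $0$ and supremum $\infty$;
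- *of logarithmic type* if there is $\kappa>1$ with $q(\kappa a)>q(a)$ for all $a>0$.

In the second case, every interval $[a,\kappa a]$ contains a threshold, so $q$ is exhaustive.

## 3 Quantized Edge Agreement with Nonlinear Dynamics under Directed Graphs

### 3.1 Problem Formulation

The agents obey

$$x_i^{(m)}=f\big(x_i,\dot x_i,\dots,x_i^{(m-1)},t\big)+u_i,\qquad x_i\in\mathbb R^n. \tag{1}$$

For $m=2$ we write $v_i=\dot x_i$. This is the model of [7].

**Assumption 1.** The unknown function $f$ is continuous, and $|f(a,t)-f(b,t)|\le\xi|a-b|$ for all $a,b,t$, with $\xi$ known.

Edge agreement means that $z=\max_{0\le l<m}\operatorname{osc}x^{(l)}$ vanishes.

A *memoryless protocol* computes $u_i$ from the unordered list of measurements

$$\big(q(x_j-x_i),\dots,q(x_j^{(m-1)}-x_i^{(m-1)})\big),\qquad j\in\mathcal N_i .$$

All agents use the same rule, and $u_i$ is a locally bounded Borel function of the relative states. The rule may depend on $q,m,n,N,\xi$, but not on the graph, on $f$ or on time.

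The closed loop is discontinuous. Our positive results hold for all Krasovskii solutions, and our counterexamples are Filippov solutions [15]. Every Filippov solution is a Krasovskii solution, so the results hold under either notion.

**Definition 1.** Let $m=2$. A quantizer *supports asymptotic agreement* if, for all $n,N,\xi$, some memoryless protocol makes $z=0$ globally asymptotically stable for every graph in $\mathbb G_N$ and every $f$ satisfying Assumption 1. It *supports exponential agreement* if the protocol can also be chosen so that all solutions satisfy $z(t)\le Ce^{-\lambda t}z(0)$ for some $C,\lambda>0$.

### 3.2 Main Results for Logarithmic Quantizers

Here $m$ is arbitrary, and we allow a more general measurement model. Each scalar component $y_l$ of $x_j^{(l)}-x_i^{(l)}$ is measured as

$$\hat y_l=\gamma y_l+\Delta,\qquad 1\le\gamma\le\kappa,\quad|\Delta|\le\delta. \tag{2}$$

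The errors may differ between channels and vary arbitrarily in time. Given $B,G,\lambda\ge1$, put

$$\lambda_l=\lambda G^l,\qquad \mu_0=1,\qquad \mu_l=(\lambda_1\cdots\lambda_l)^{-1},\qquad\psi(a)=\max(a,Ba).$$

In each coordinate, apply

$$u_i=\frac1{\mu_m}\sum_{j\in\mathcal N_i}\psi(\zeta_{(j,i)}),\qquad \zeta_{(j,i)}=\sum_{l=0}^{m-1}\mu_l\min\Big(\hat y_l,\frac{\hat y_l}{\kappa}\Big). \tag{3}$$

A solution is a trajectory that satisfies (1) and (3) at almost every time, for some measurements allowed by (2). The inputs allowed at a given state form a box that depends continuously on the state. Hence this notion includes the Krasovskii solutions for any static quantizer satisfying (2).

**Theorem 1.** *For all $m,n,N$ and $\kappa\ge1$ there are $B,G$ with the following property. Under Assumption 1, for every $\lambda\ge\max(1,\xi)$ there is $C_*$ such that, on every graph in $\mathbb G_N$, all solutions of (1)–(3) satisfy*

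$$z(t)\le C_*e^{-\lambda t}z(0)+C_*\delta,\qquad t\ge0 .$$

*Proof.* The right-hand side grows at most linearly, so solutions extend to all $t\ge0$. Below, $c,C>0$ depend only on $m,n,N,\kappa$, while $C_B$ may also depend on $B$. Their values may change between lines.

Put $\eta_{i,l}=\mu_lx_i^{(l)}$ and $Z=\max_l\operatorname{osc}\eta_{\cdot,l}$. Let $Z_{\mathcal R}$ be the same quantity for the root component. Fix a coordinate and set $s_i=\sum_l\eta_{i,l}$. From now on, $\zeta_e$ denotes the value in (3) with $\Delta=0$, which differs from the true value by at most $m\delta$. Since $\dot\eta_{i,l-1}=\lambda_l\eta_{i,l}$, Assumption 1 gives

$$\dot s_i=\lambda_m\sum_{j\in\mathcal N_i}\psi(\zeta_{(j,i)})+d_i,\qquad |d_i-d_j|\le m\lambda_mY,\qquad Y=\frac ZG+2NB\delta. \tag{4}$$

Let $\Lambda=\kappa^2$ and $\chi(a)=\min(a,\Lambda a)$. For $e\in\bar{\mathcal E}$, define

$$\omega_{e,l}=\sum_{k=0}^l\chi(\eta_{e,k}),\qquad \Omega_l=\sum_{e\in\bar{\mathcal E}}\omega_{e,l}^+ .$$

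For $1\le\gamma\le\kappa$ we have $\chi(a)/\kappa\le\gamma\min(a,a/\kappa)\le a$. Hence

$$\omega_{e,m-1}/\kappa\le\zeta_e\le s_j-s_i,\qquad|\zeta_e|\le m\kappa Z,\qquad e=(j,i)\in\mathcal E. \tag{5}$$

*Step 1: measured edges.* Let $S=\sum_i(\max_js_j-s_i)$. By (5), an agent that maximizes $s_i$ has $u_i$-terms $\psi(\zeta_e)\le0$. Using (4) and $\psi(a)\ge Ba^+-|a|$, we obtain

$$\frac{\kappa\dot S}{B\lambda_m}\le-\sum_{e\in\mathcal E}\omega_{e,m-1}^++\frac{CZ}{B}+CY. \tag{6}$$

*Step 2: return edges.* This step is omitted if $\mathcal G$ is strongly connected. Put $\varepsilon_h=(2NB)^{-h}$ and

$$W=\max_{i\ne r}\frac{(s_i-s_r)^+}{1-\varepsilon_{h(i)}} .$$

Suppose $W>0$ is attained at $i$, and write $h=h(i)$. Then $s_j-s_i\le(\varepsilon_h-\varepsilon_{h(j)})W$ for all $j$. The parent of $i$ therefore contributes at most $-(2NB-1)\varepsilon_hW$ to the sum in (4). Every other neighbour contributes at most $B\varepsilon_hW$. So the sum is at most $-\varepsilon_NW$.

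The corresponding sum for $r$ is at least $-Nm\kappa Z_{\mathcal R}$. Since $1-\varepsilon_h\in[\frac12,1]$,

$$\frac{\dot W}{\lambda_m\varepsilon_N}\le-W+C_B(Y+Z_{\mathcal R}). \tag{7}$$

On a return edge, $\omega_{e,m-1}\le s_i-s_r\le W$.

*Step 3: lower derivatives.* For $1\le l\le m-1$,

$$\dot\omega_{e,l-1}=\sum_{k=0}^{l-1}\chi'(\eta_{e,k})\lambda_{k+1}\eta_{e,k+1},\qquad \chi'\in[1,\Lambda].$$

The last term equals $\lambda_l\theta(\omega_{e,l}-\omega_{e,l-1})$ for some $\theta\in[1/\Lambda,\Lambda]$. The other terms total at most $C\lambda_{l-1}Z$. Summing over the edges with $\omega_{e,l-1}>0$ gives

$$\frac{\Lambda\dot\Omega_{l-1}}{\lambda_l}\le-\Omega_{l-1}+\Lambda^2\Omega_l+\frac{CZ}G. \tag{8}$$

Moreover, $\eta_{e,l}^+\le\omega_{e,l}^++\Lambda\sum_{k<l}|\eta_{e,k}|$. Lemma 1 and induction on $l$ yield

$$\operatorname{osc}\eta_{\cdot,l}\le C(\Omega_0+\dots+\Omega_l) \tag{9}$$

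in the chosen coordinate.

*Step 4: the Lyapunov function.* Set $a_0=1$ and $a_l=1+\Lambda^2a_{l-1}$. Let $P$ be the sum over coordinates of

$$\sum_{l=1}^{m-1}\frac{a_{l-1}\Lambda}{\lambda_l}\Omega_{l-1}+a_{m-1}\Big(\frac{\kappa S}{B\lambda_m}+\frac{NW}{\lambda_m\varepsilon_N}\Big).$$

When (6)–(8) are added with these weights, each $\Omega_l$ receives coefficient $-1$. By (9),

$$\dot P\le-cZ+CZ/B+C_B(Z/G+Z_{\mathcal R}+\delta).$$

Choosing first $B$ and then $G$ large gives $\dot P\le-cZ+C_B(Z_{\mathcal R}+\delta)$.

The root component is a strongly connected network in its own right. Its function $P_{\mathcal R}$ has no $W$ term and satisfies $\dot P_{\mathcal R}\le-cZ_{\mathcal R}+C_B\delta$. Add to $P$ a large multiple of $P_{\mathcal R}$, depending on $B$ but not on $G$ or $\lambda$. The result $\tilde P$ satisfies

$$\dot{\tilde P}\le-cZ+C_B\delta,\qquad\tilde P\le\frac{C_BZ}{\lambda G}.$$

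After increasing $G$, we have $\dot{\tilde P}\le-\lambda\tilde P+C_B\delta$. Finally, (9) for $l\le m-2$ and $S\ge\operatorname{osc}s$ bound $\tilde P$ below by a positive multiple of $Z$. Since $Z$ and $z$ are equivalent, the theorem follows. ∎

**Remark 1.** A coarser quantizer requires larger gains in (3), but it does not limit the rate. The value of $G$ obtained above grows at least exponentially with $N$. We have not tried to optimize it.

### 3.3 Main Results for General Quantizers

Now let $m=2$ and let $q$ be exhaustive. The ratio of consecutive thresholds may be unbounded, so (2) is not available. We work with the indices of thresholds instead of their values. Set

$$\Gamma=8N^2,\qquad\nu=2N+9,\qquad M=3\nu N .$$

A *ladder* is a positive sequence $(A_k)_{k\in\mathbb Z}$ with $A_{k+1}\ge\Gamma A_k$. Its terms are *rungs*, and $A_{-\infty}=0$. Take ladders $X$ and $V$ consisting of thresholds of $q$, and a ladder $U$ with

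$$U_{p-M}\ge R_p:=\xi(X_p+V_{p+7})+\frac{V_{p+7}^2}{X_{p-M}},\qquad p\in\mathbb Z. \tag{10}$$

Their existence is shown in the proof of Theorem 3.

Let $(y,w)$ be one coordinate of the relative position and velocity on an edge. A *reading* is a pair $(k,k')$ with

$$X_k\le|y|\le X_{k+1},\qquad V_{k'}\le|w|\le V_{k'+1},$$

where the index $-\infty$ is used exactly for the value zero. Define the *cap* $b=-V_{k-2}$ if $y>0$, and $b=V_{k+4}$ if $y\le0$. In each coordinate, the protocol is

$$u_i=\sum_{j\in\mathcal N_i}\phi_{(j,i)},\qquad
\phi=\begin{cases}U_{k'+\nu}+\mathbf 1_{\{y>0\}}U_{k+2\nu}&\text{if }w\ge b\quad\text{(a push)},\\[2pt]-U_{\max(k,k')}&\text{if }w\le b\quad\text{(a drag)}.\end{cases} \tag{11}$$

Each nonzero cell lies, up to sign, between consecutive rungs, and each cell lies on one side of each cap. Therefore $q(y)$ and $q(w)$ determine the signs, a valid reading and a valid branch, and (11) is a memoryless protocol.

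Call a value of $\phi$ *admissible* at $(y,w)$ if it arises from some reading and some valid branch. This set-valued map is locally bounded and has a closed graph, including on the axes, because $U_k,V_k\to0$ as $k\to-\infty$. Along a Krasovskii solution, each $\phi_e$ therefore lies in the convex hull of its admissible values at almost every time.

Define

$$\mathcal D_p=\{\operatorname{osc}x\le X_p,\ \operatorname{osc}v\le V_{p+6}\},\qquad T_p=\frac{2X_p}{V_{p-5}} .$$

**Lemma 2.** *Let a solution stay in $\mathcal D_p$ on $[0,t^*]$. Assume that either $\mathcal G$ is strongly connected, or the state of the root component stays in $\mathcal D_{p-M}$ on this interval. Then the solution lies in $\mathcal D_{p-1}$ for $T_p\le t\le t^*$. If it starts in $\mathcal D_{p-M}$, it lies in $\mathcal D_{p-1}$ on all of $[0,t^*]$.*

*Proof.* Shift all indices so that $p=0$, and fix a coordinate. All readings satisfy $k\le0$ and $k'\le6$, so every drag is at least $-U_6$.

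Subtract $\int_0^tf(x_r,v_r,\cdot)$ from every velocity, which changes no edge state. By (10), we then have

$$\dot v_i=u_i+d_i,\qquad d_r=0,\qquad|d_i|\le U_{-M}.$$

Put $\tau=V_7/U_{-M}$. By (10) again,

$$\text{every relative position changes by at most }N\tau V_6\le X_{-M}\text{ in time }N\tau. \tag{12}$$

We say that the start is *small* if it lies in $\mathcal D_{-M}$. A time $t$ is *settled* if $t\ge\tau$ or the start is small. Write $I_t=[t-\tau,t]\cap[0,\infty)$. Define $\ell(y)$ by $X_{\ell(y)}<|y|\le X_{\ell(y)+1}$, with $\ell(0)=-\infty$.

*Step 1: potentials.* Fix $t$, and give each edge $e\in\mathcal E$ the weight

$$g_e=\begin{cases}V_{\ell(y_e(t))},&y_e(t)>0,\\-V_{\ell(y_e(t))+2},&y_e(t)\le0.\end{cases}$$

Consider a path or cycle whose values $y_e(t)$ are not all zero and have nonpositive sum. Let $k$ be the largest $\ell$ among its negative edges. Its positive edges have $y_e\le NX_{k+1}\le X_{k+2}$, so they have $\ell\le k+1$. Its total weight is therefore at most

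$$-V_{k+2}+NV_{k+1}\le-V_{k+1}.$$

In particular, no cycle has positive weight. Let $\pi_i$ be the largest weight of a path from $r$ to $i$. Then $\pi_r=0$, $|\pi_i|\le V_2$ and $\pi_i\ge\pi_j+g_{(j,i)}$. Also,

$$x_i(t)-x_r(t)\ge X_{-3}\ \Longrightarrow\ \pi_i\le-V_{-3}, \tag{13}$$

because every path from $r$ to $i$ then has a negative edge with $\ell\ge-4$.

Keep the $\pi_i$ constant on $I_t$ and put $s_i=v_i-\pi_i$, so that $s_j-s_i\ge w_e+g_e$ for $e=(j,i)$. We claim that, throughout $I_t$, every admissible value $\phi$ on $e$ satisfies, for each integer $a\ge-M+5$,

$$s_j-s_i\le V_a\ \Longrightarrow\ \phi\le U_{a+2\nu+2}, \tag{14}$$

$$s_j-s_i\le-V_a\ \Longrightarrow\ \phi\le-U_{a-4}. \tag{15}$$

Let $(k,k')$ be the reading that produces $\phi$. If $k>-M$, then (12) shows that $y_e(t)$ has the current sign of $y_e$ and that $|\ell(y_e(t))-k|\le1$. In all cases, $|g_e|\le V_{\max(k,-M)+3}$. It follows from the definition of the cap that:

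- a push with $k>-M$ has $w_e+g_e>V_{k-2}$;
- a push with $k\le-M$ has $w_e+g_e>-V_{-M+4}$.

For (14), only pushes matter. A push with $w_e+g_e\le V_a$ has $k\le a+1$. Hence $-V_{a-1}\le w_e\le V_a+V_{a+4}$, and so $k'\le a+4$. This gives $\phi\le U_{a+4+\nu}+U_{a+1+2\nu}\le U_{a+2\nu+2}$.

For (15), the two estimates above exclude a push. If $\max(k,k')\le a-5$, then $|w_e+g_e|\le V_{a-4}+V_{a-2}<V_a$, a contradiction. So the drag is at most $-U_{a-4}$.

*Step 2: return edges.* Suppose $\mathcal G$ is not strongly connected. On $I_t$, define

$$W=\max_i\big(s_i-s_r+V_{-4-3\nu h(i)}\big).$$

If $W>V_{-4}$, a maximizer $i$ differs from $r$. Put $a=-4-3\nu h(i)$, so that $a\ge-M+9$. All neighbours of $i$ satisfy $s_j-s_i\le V_a$, and its parent satisfies

$$s_j-s_i\le V_a-V_{a+3\nu}\le-V_{a+3\nu-1}.$$

By (14) and (15), $u_i\le NU_{a+2\nu+2}-U_{a+3\nu-5}\le-U_a$. The assumption on the root component gives $u_r\ge-NU_{-M+6}$. Thus $\dot W\le-U_{-M}$ whenever $W>V_{-4}$.

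Since $W<V_7$, we obtain $W(t)\le V_{-4}$ if $t\ge\tau$. If $t<\tau$ and the start is small, then (12) gives $|\pi_i|\le V_{-M+3}$. In that case $W(0)\le2V_{-4}$, and hence $W(t)\le2V_{-4}$.

At every settled time we therefore have $v_i-v_r\le\pi_i+2V_{-4}$. With (13), this gives

$$v_i-v_r\le V_4,\qquad\text{and}\qquad v_i-v_r\le-V_{-4}\ \text{ if }x_i-x_r\ge X_{-3}. \tag{16}$$

*Step 3: velocities.* Call a time *calm* if every edge of $\mathcal E$ has an admissible value at most $U_7$. The calm times form a closed set. At a calm time, every edge has $w_e\le V_4$: a drag has $w_e\le b\le V_4$, and a push of size at most $U_7$ has $k'\le7-\nu$.

On $I_t$, let $S=\sum_i(\max_js_j-s_i)$, so that $0\le S<V_7$. By (14) with $a=-M+5$, an agent maximizing $s_i$ has $u_i\le U_0$. At a time that is not calm, $\sum_e\phi_e\ge U_7-N^2U_6$. At such times,

$$\dot S\le N(U_0+2U_{-M})+N^2U_6-U_7\le-U_6 .$$

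Since $\tau U_6>V_7$, the interval $I_t$ contains a calm time if $t\ge\tau$. If the start is small, time $0$ is calm. So $I_t$ contains a calm time whenever $t$ is settled.

Suppose $t\ge2\tau$ or the start is small, and let $t'$ be the last calm time in $I_t$. Then $t'$ is settled and $S(t)\le S(t')$. By (16) and Lemma 1, $\operatorname{osc}v(t')\le NV_4$. Consequently,

$$\operatorname{osc}v(t)\le S(t)+2V_2\le N(NV_4+2V_2)+2V_2\le V_5. \tag{17}$$

*Step 4: positive edges.* Call an edge *late* if $y>0$ and $w>-V_{\ell(y)-2}$. All admissible values on a late edge are at least $U_{\ell(y)+2\nu}$.

Call a time *regular* if the differential equations hold there and every edge has the following two properties: $w=0$ if $y$ is a rung of $X$, and $\dot w=0$ if $-w$ is a rung of $V$. Almost every time is regular. If $(j,i)$ is late at a regular time and $\ell(y)+2\nu\ge8$, then

$$\dot v_i\ge U_{\ell(y)+2\nu}-NU_6-U_{-M}\ge U_{\ell(y)+2\nu-1}. \tag{18}$$

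*Claim.* Let $t$ be regular and settled, let $a\ge7-\nu$, and suppose $\dot v_i(t)\ge U_{a+2\nu}$. Then there are an edge $(j,i)$ with $y(t)\ge X_a$ and a regular time $t''\in I_t$ with $\dot v_j(t'')\ge U_{a-2+2\nu}$.

To prove the claim, note that some edge $(j,i)$ has an admissible value exceeding $2U_{a+2\nu-1}$. Since $U_{k'+\nu}\le U_{6+\nu}\le U_{a+2\nu-1}$, this value is a push with $y>0$, $k\ge a$ and $w\ge-V_{k-2}$.

If $w=-V_{k-2}$, regularity gives $\dot v_j(t)=\dot v_i(t)$, and we take $t''=t$.

Otherwise the edge is late at $t$, because either $k=\ell(y)$, or $y$ is a rung and $w=0$. By (12), $y>0$ and $\ell(y)\ge a-1$ throughout $I_t$. Since $a-1+2\nu\ge8$, the edge is not late at a calm time $t'\in I_t$. Let $\ell_*$ be the least value of $\ell(y)$ on $[t',t]$. Then $w(t')\le-V_{\ell_*-2}$.

If this inequality held throughout $[t',t]$, then $y$ would decrease and $\ell_*=\ell(y(t))$, contradicting lateness at $t$. Hence there is a regular $t''\in[t',t]$ at which $w>-V_{\ell_*-2}$ and $\dot w>0$. The edge is late at $t''$, so (18) gives $\dot v_j>\dot v_i\ge U_{a-2+2\nu}$. This proves the claim.

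Now suppose $t$ is regular, and that $t\ge N\tau$ or the start is small. If some agent had $\dot v_i(t)\ge U_{-4+2\nu}$, we could apply the claim $N$ times, with

$$a=-4,\ -6,\ \dots,\ -2N-2=7-\nu .$$

This would produce a directed walk of $N$ edges, each with $y\ge X_{7-\nu}$ at some time in $[t-N\tau,t]$. By (12), all of them would be positive at time $t$. That requires $N+1$ agents with distinct positions, which is impossible.

By (18), no edge with $\ell(y)\ge-3$ is late at such a time. In other words,

$$y_e>X_{-3}\ \Longrightarrow\ \dot y_e\le-V_{-5}. \tag{19}$$

*Step 5: positions.* By (16) and (19), every edge of $\bar{\mathcal E}$ satisfies $y_e\le X_{-3}$ from time $N\tau+X_0/V_{-5}$ onward. By (12), this time is at most $T_0$. For a small start, the bound holds from time $0$. Lemma 1 gives $\operatorname{osc}x\le X_{-1}$. Together with (17), applied in every coordinate, this proves the lemma. ∎

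**Theorem 2.** *Let $m=2$, and let Assumption 1 and (10) hold. On every graph in $\mathbb G_N$, protocol (11) makes $z=0$ globally asymptotically stable. If $T=\sum_{p\in\mathbb Z}T_p$ is finite, every solution satisfies $z(t)=0$ for $t\ge2T$.*

*Proof.* The set $\mathcal D_{p-1}$ lies in the interior of $\mathcal D_p$. By the last assertion of Lemma 2, a solution starting in $\mathcal D_{p-2M}$ keeps its root component in $\mathcal D_{p-M}$. By the same assertion, the whole solution then stays in $\mathcal D_p$. The sets $\mathcal D_p$ cover the state space and shrink to $\{z=0\}$ as $p\to-\infty$. This proves stability and boundedness of $z$, and hence existence for all $t\ge0$.

Apply Lemma 2 repeatedly to the root component. Its index falls from $p$ to $p-1$ within time $T_p$, so it converges to agreement. For every $p$, the root hypothesis of Lemma 2 therefore holds eventually, and the same descent applies to the whole network.

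If $T<\infty$, the root component agrees from time $T$ onward. The second descent then takes at most a further time $T$. ∎

### 3.4 Necessary and Sufficient Conditions

**Theorem 3.** *Let $q$ be an odd nondecreasing quantizer. In the sense of Definition 1:*

1. *$q$ supports asymptotic agreement if and only if it is exhaustive.*
2. *$q$ supports exponential agreement if and only if it is of logarithmic type.*

*In case 2, any exponential rate can be prescribed. For any $T_*>0$, there is also a memoryless protocol under which $z=0$ is stable and $z(t)=0$ for $t\ge T_*$, from every initial state and on every graph in $\mathbb G_N$.*

*Proof.* *Sufficiency in 1.* Choose ladders $X$ and $V$ of thresholds with $V_{p+7}\le X_{p-M}$ for all $p\le0$. Then $R_p=O(\Gamma^p)$ as $p\to-\infty$. Hence

$$U_{p-M}=\sup_{p'\le p}\Gamma^{p-p'}R_{p'} \tag{20}$$

is finite and defines a ladder satisfying (10). Theorem 2 applies.

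*Sufficiency in 2.* From $q(y)$, an agent can compute

$$\hat y=\operatorname{sgn}(y)\sup\{|y'|:q(y')=q(y)\}.$$

This satisfies (2) with $\delta=0$, so Theorem 1 gives any prescribed rate.

For a prescribed settling time, put $\rho=\kappa\Gamma$. For $A>0$, choose thresholds

$$X_k\in[\rho^{3k},\kappa\rho^{3k}],\qquad V_k\in[A\rho^{3k+|k|},\kappa A\rho^{3k+|k|}].$$

These are ladders, and $R_p=O(\rho^p)=O(\Gamma^p)$ as $p\to-\infty$. So (20) again defines $U$. Since $T_p\le2\kappa\rho^{15-|p-5|}/A$, taking $A$ large gives $2T\le T_*$ in Theorem 2.

*Necessity in 1.* Take $n=1$. Suppose first that $q$ is constant on some $(a,\infty)$. By local boundedness, the input of an agent with one neighbour is then bounded. On a single edge with $f(x,v,t)=v$, a sufficiently large relative velocity diverges.

Suppose next that $q$ is constant on some $(0,\epsilon)$, and take $f=0$ and $N=5$. Near agreement, outside a null set, each measurement is determined by the pair $\sigma$ of signs of the relative position and velocity. Let $F_1(\sigma)$ be the input of an agent with one neighbour. Let $F_2(\sigma,\sigma')=F_2(\sigma',\sigma)$ be the input of an agent with two. Put

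$$c=\tfrac12\big(F_1(++)+F_1(--)\big).$$

If agents 1 and 2 measure only each other and have the same state, the Filippov convexification allows both to accelerate at rate $c$. Such drift along the agreement set is known from first-order networks [16].

Add an agent 3 that measures both, and start it slightly ahead in position and velocity. If $F_2(--,--)>c$, it pulls away at a constant relative acceleration until a relative state reaches $\epsilon$. This contradicts stability. Hence $F_2(--,--)\le c$, and in the same way $F_2(++,++)\ge c$.

Let $J_\pm$ be the convex hull of the values $F_2(\sigma,\sigma')$ for which the position sign in $\sigma$ is $\pm$. Both intervals contain $F_2(++,--)=F_2(--,++)$. Their union is thus an interval containing all values of $F_2$. So $c$ belongs to $J_+$ or to $J_-$.

Now take the graph with edges

$$(1,2),\ (2,1),\ (1,3),\ (3,4),\ (4,5),\ (5,3).$$

Consider states with equal velocities, $x_1=x_2$, $x_3=x_4=x_5$ and $0<|x_1-x_3|<\epsilon$. Choose the sign of $x_1-x_3$ to match an interval $J_\pm$ containing $c$.

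Arbitrarily near such a state are open sets on which $(1,2)$ and $(3,4)$ have signs $++$, while $(2,1)$ and $(4,5)$ have signs $--$. The same is true with these signs reversed. In both cases, the two signs on $(5,3)$ can be chosen freely, because its state is minus the sum of two states with opposite signs. The velocity sign on $(1,3)$ can also be chosen freely.

Averaging shows that the Filippov set contains the accelerations $(c,c,g,c,c)$ for every $g$ in the chosen interval. Taking $g=c$ gives a solution with constant nonzero disagreement.

*Necessity in 2.* Take $n=1$, $f=0$ and a single edge with relative position $y$. Assume $z(t)\le Ce^{-\lambda t}z(0)$ for all solutions. Suppose $q$ is constant on $(a,b)$, where $b>4a>0$.

Take a Filippov solution with $y(0)=b/2$ and $\dot y(0)=0$, and put

$$D(t)=\max_{0\le s\le t}|y(s)-b/2| .$$

The first time $t_1$ at which $D=b/4$ is at most $\lambda^{-1}\ln(2C)$.

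Fix $t\le t_1$. On $[0,t]$, both $y(\cdot)$ and its translate $y(\cdot)-b/2+2a+D(t)$ stay in $(a,b)$. The translate is therefore also a solution, starting from $(2a+D(t),0)$. Hence $|\dot y(t)|\le C(2a+D(t))$.

Gronwall's inequality gives $b/4\le2ae^{Ct_1}$. Thus $b/a$ is bounded over all intervals of constancy, and $q$ is of logarithmic type. ∎

**Remark 2.** The obstruction at zero uses both the absence of memory and the fact that all agents apply the same rule to unlabelled neighbours. It does not conflict with the finite-level results of [8,9], whose quantizers or coders are dynamic.

## 4 Examples

The following examples are analytical. No numerical simulations are reported.

### 4.1 Uniform Quantizer

If $|q(a)-a|\le\delta_u$, Theorem 1 with $\kappa=1$ gives an ultimate bound proportional to $\delta_u$, for agents of any order. A uniform quantizer is constant on a one-sided neighbourhood of zero on each side. The proof of Theorem 3 therefore shows that, for $m=2$, no memoryless protocol makes exact agreement globally asymptotically stable on all of $\mathbb G_5$.

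### 4.2 Logarithmic Quantizer

If $|q(a)-a|\le\delta_l|a|$ with any $\delta_l<1$, then $q/(1-\delta_l)$ satisfies (2) with $\delta=0$ and $\kappa=(1+\delta_l)/(1-\delta_l)$. So Theorem 1 applies, whereas the example in [7] requires $\delta_l<0.0301$.

The usual linear protocol cannot tolerate all errors of this size, whatever its position and velocity gains $\alpha,\beta>0$. Take double integrators on a bidirectional ring of $N\ge3$ nodes with unit weights. Multiply clockwise position measurements by $1+\delta_l$ and counterclockwise ones by $1-\delta_l$. Reverse these factors for the velocities. The first Fourier mode has characteristic equation

$$s^2+\beta\bar\mu s+\alpha\mu=0,\qquad\mu=2\Big(1-\cos\frac{2\pi}N\Big)-2\mathrm i\,\delta_l\sin\frac{2\pi}N .$$

The reciprocals of the roots sum to $-\beta\bar\mu/(\alpha\mu)$. Asymptotic stability therefore requires $\operatorname{Re}\mu^2>0$, that is, $\delta_l<\tan(\pi/N)$. This example uses channel-dependent errors, which (2) permits, rather than one common quantizer.

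### 4.3 Sparse Quantizer

Let the thresholds be $2^{\pm2^k}$, $k=0,1,2,\dots$. This quantizer is exhaustive but not of logarithmic type. By Theorem 3, it supports asymptotic agreement, while no memoryless protocol achieves global exponential agreement even for a leader and one follower.

## 5 Conclusions

We characterized the odd nondecreasing quantizers under which a common memoryless rule gives edge agreement of second-order Lipschitz agents on all fixed quasi-strongly connected digraphs, given bounds on the size and the Lipschitz constant. Asymptotic agreement is possible exactly when the thresholds accumulate at zero and infinity. Exponential agreement is possible exactly when the quantizer is of logarithmic type, and its coarseness then limits neither the rate nor the settling time. The exponential protocol also works for agents of any order. The smallest necessary gains, switching graphs, and the asymptotic characterization for orders above two are not settled here.
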